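# A Short Proof of an Inequality for Nearly Log-concave Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of the isoperimetric inequality of Caramanis and Mannor for β-log-concave distributions, with the same constant and no continuity assumption. We move a random point from one set to the other along a straight line. The point spends a definite fraction of its time between the sets, and at each instant its distribution is dominated by a multiple of the given one. The only tools are quantile functions, the arithmetic-geometric mean inequality and Tonelli's theorem. The argument works for every norm, and it improves the second-moment version of the inequality by a factor of four.**

***Index Terms*— coupling, isoperimetric inequality, log-concavity, margin**

## I. Introduction

A classifier has a large margin only if the data avoid a wide region between the two classes. Caramanis and Mannor [1] showed that a nearly log-concave distribution must give such a region substantial weight, and deduced bounds on generalization error, regression tubes and margins. In this paper we give a simpler proof of their main result, [1, Theorem 2].

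In Section II we prove our only lemma, which couples two arbitrary densities. The coupling is that of Knothe [2] and Rosenblatt [3]. The estimate is an integrated form of the Jacobian inequality behind Knothe's proof of the Brunn-Minkowski inequality. We follow the classical induction for the Prékopa-Leindler inequality (see [4], [5]), with monotonicity taking the place of differentiation.

In Section III we derive the isoperimetric inequality from the lemma by computing one expectation in two ways. We then record two refinements that come from the same computation.

The inequality goes back to Lovász and Simonovits [6] for volumes, and to Applegate and Kannan [7] for continuous nearly log-concave densities. The proofs known to us reduce it to one dimension. The proof in [1] uses repeated Ham-Sandwich cuts, the Löwner-John ellipsoid and the Prékopa-Leindler inequality. The now standard proof for log-concave densities uses the localization lemma of [8] (see [9, Section 3.2]). That lemma requires semicontinuity, and itself rests on bisection, a limit of convex bodies and the Brunn-Minkowski inequality. Both routes also need a one-dimensional isoperimetric estimate and a combinatorial argument for interlacing intervals. Milman [10] treats a related multiplicative relaxation of concavity, again by localization. We use none of these steps. Our whole proof is about as long as a proof of the Prékopa-Leindler inequality alone.

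The closest earlier argument is Rajala's proof of local Poincaré inequalities [11], which builds on Lott and Villani [12]; see also Brasco and Santambrogio [13]. Rajala transports one half of a set to the other, bounds the intermediate densities, and integrates over time. We take this strategy from his work. It is a continuous analogue of the multicommodity flow method [14], which also motivates the recent work of Fernandez on $\ell_0$-isoperimetry [15]. The density bounds in [11] and [13] come from displacement convexity. In $\mathbb{R}^n$ this rests on optimal transport maps and their Jacobian equation [16], and it can fail for a measure that is only nearly log-concave. Our contribution is to observe that an elementary coupling suffices, and that near log-concavity then needs to be invoked only once, which gives exactly the constant of [1].

## II. Nearly Log-Concave Functions and Couplings

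In this section we recall the notion of near log-concavity and construct the coupling.

*Definition 1:* Let $\beta\ge 0$. We call $f:\mathbb{R}^n\to[0,\infty)$ *β-log-concave* if

$$f((1-s)x+sy)\ \ge\ e^{-\beta}f(x)^{1-s}f(y)^{s} \tag{II.1}$$

whenever $x,y\in\mathbb{R}^n$ and $s\in(0,1)$.

We write $\nu$ for Lebesgue measure and $\chi_A$ for the indicator of $A$. A *Borel density* is a Borel function $p:\mathbb{R}^n\to[0,\infty]$ with integral one. If a random vector $X$ has density $p$, then $0<p(X)<\infty$ almost surely, so we may divide by $p(X)$.

For a Borel density $p$ on $\mathbb{R}$, let $F_p(r)=\int_{-\infty}^r p$, and let $Q_p(u)=\min\{r:F_p(r)\ge u\}$ for $u\in(0,1)$. The quantile function $Q_p$ is nondecreasing, and

$$Q_p(u)\le r\iff u\le F_p(r). \tag{II.2}$$

Hence $Q_p(U)$ has density $p$ when $U$ is uniform on $(0,1)$.

The following lemma makes no concavity assumption. Its important feature is that a single pair $(X,Y)$ serves all values of $s$.

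*Lemma 1:* Let $p,q$ be Borel densities on $\mathbb{R}^n$. There are jointly distributed random vectors $X$ and $Y$, with densities $p$ and $q$, such that for every $s\in(0,1)$ and every Borel function $h:\mathbb{R}^n\to[0,\infty]$,

$$\mathbb{E}\left[\frac{h((1-s)X+sY)}{p(X)^{1-s}\,q(Y)^{s}}\right]\ \le\ \int_{\mathbb{R}^n}h. \tag{II.3}$$

For $n=1$ one can take $X=Q_p(U)$ and $Y=Q_q(U)$, with the same uniform variable $U$.

PROOF. Let $n=1$, and take $X,Y$ as stated. Fix $s$, and put $z=(1-s)Q_p+sQ_q$. By the arithmetic-geometric mean inequality,

$$W\triangleq\frac{1}{p(X)^{1-s}q(Y)^s}\ \le\ \frac{1-s}{p(X)}+\frac{s}{q(Y)}.$$

Let $0<u<v<1$. If $U\in[u,v]$, then $X\in[Q_p(u),Q_p(v)]$. Since $X$ has density $p$,

$$\mathbb{E}\left[\frac{\chi_{[u,v]}(U)}{p(X)}\right]\ \le\ \int_{Q_p(u)}^{Q_p(v)}\chi_{\{p>0\}}(x)\,dx\ \le\ Q_p(v)-Q_p(u).$$

The same holds for $q$ and $Y$, and therefore

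$$\mathbb{E}[W\chi_{[u,v]}(U)]\ \le\ z(v)-z(u).$$

For any interval $I$, the set $z^{-1}(I)$ is an interval, because $z$ is nondecreasing. Exhausting its interior by intervals $[u,v]$ gives $\mathbb{E}[W\chi_I(z(U))]\le\nu(I)$. Thus the measure $A\mapsto\mathbb{E}[W\chi_A(z(U))]$ is at most $\nu$ on intervals. Since $\nu(A)$ is the infimum of the total lengths of countable covers of $A$ by intervals, this measure is at most $\nu$ on all Borel sets. Integrating $h$ against the two measures gives (II.3).

Now let $n>1$, and assume the lemma in dimension $n-1$. Write points as $(x,r)\in\mathbb{R}^{n-1}\times\mathbb{R}$, and let $\bar p,\bar q,\bar h$ be the integrals of $p,q,h$ over $r$. Let $p_x=p(x,\cdot)/\bar p(x)$ and $q_y=q(y,\cdot)/\bar q(y)$ be the conditional densities, defined where the denominators are positive and finite. Take the pair $(\bar X,\bar Y)$ that the lemma provides for $\bar p,\bar q$, take a uniform $U$ independent of this pair, and set

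$$X=\big(\bar X,\ Q_{p_{\bar X}}(U)\big),\qquad Y=\big(\bar Y,\ Q_{q_{\bar Y}}(U)\big).$$

These vectors are measurable by (II.2), since $F_{p_x}(r)$ and $F_{q_y}(r)$ are Borel in $x$ and $y$. They have densities $p$ and $q$.

Condition on $(\bar X,\bar Y)=(x,y)$, and apply the one-dimensional case to $p_x$, $q_y$ and $h((1-s)x+sy,\cdot)$. Since $p(x,\cdot)=\bar p(x)p_x$ and $q(y,\cdot)=\bar q(y)q_y$, this gives

$$\mathbb{E}\left[\frac{h((1-s)X+sY)}{p(X)^{1-s}q(Y)^s}\ \middle|\ \bar X,\bar Y\right]\ \le\ \frac{\bar h((1-s)\bar X+s\bar Y)}{\bar p(\bar X)^{1-s}\,\bar q(\bar Y)^s}.$$

By the inductive hypothesis, the expectation of the right side is at most $\int\bar h=\int h$. □

## III. Isoperimetric Inequalities

In this section we prove the main theorem and then two refinements. Let $\|\cdot\|$ be the Euclidean norm, let $d(K_1,K_2)\triangleq\inf_{x\in K_1,y\in K_2}\|x-y\|$, and let $\operatorname{diam}(K)\triangleq\sup_{x,y\in K}\|x-y\|$. A density $f$ induces the measure $\mu(A)=\int_A f$.

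*Theorem 1:* Suppose that a bounded convex set $K\subseteq\mathbb{R}^n$ of non-zero diameter is the union of Borel sets $K_1$, $B$ and $K_2$. If $\mu$ is induced by a β-log-concave density $f$, then

$$\mu(B)\ \ge\ e^{-\beta}\,\frac{d(K_1,K_2)}{\operatorname{diam}(K)}\,\min\{\mu(K_1),\mu(K_2)\}.$$

Theorem 2 of [1] is the case in which the sets are closed and $K_1,B,K_2$ overlap in null sets. The proof follows a random point that travels from $K_1$ to $K_2$ in unit time. It has three steps.

1. We bound from above the probability that the point is in $B$ at a given time.
2. We bound from below the time that each trajectory spends in $B$.
3. We compare the two resulting bounds on the expected time spent in $B$.

PROOF. Put $a=\mu(K_1)$, $b=\mu(K_2)$ and $t=d(K_1,K_2)$. We may assume that all three are positive. Apply Lemma 1 with

$$p=\frac{f\chi_{K_1}}{a},\qquad q=\frac{f\chi_{K_2}}{b},\qquad h=f\chi_B.$$

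(If $f$ is only Lebesgue measurable, it is Borel outside some Borel null set. On that set we put $p=q=0$ and $h=\infty$. No integral changes, and $h\ge f\chi_B$ everywhere.) Almost surely $X\in K_1$ and $Y\in K_2$, with $f(X)=a\,p(X)$ and $f(Y)=b\,q(Y)$. Let $Z_s=(1-s)X+sY$.

*Step 1:* Fix $s\in(0,1)$. By (II.1), almost surely

$$h(Z_s)\ \ge\ e^{-\beta}a^{1-s}b^{s}\;p(X)^{1-s}q(Y)^{s}\;\chi_B(Z_s).$$

Substituting in (II.3) gives

$$e^{-\beta}a^{1-s}b^s\,\Pr(Z_s\in B)\ \le\ \mu(B). \tag{III.4}$$

*Step 2:* Let $s_1$ be the last time in $[0,1]$ at which $Z_s$ is in the closure of $K_1$. Let $s_2$ be the first later time at which it is in the closure of $K_2$. Then $(s_2-s_1)\|X-Y\|=\|Z_{s_2}-Z_{s_1}\|\ge t$. For $s_1<s<s_2$, the point $Z_s$ lies in the convex set $K$ but in neither $K_1$ nor $K_2$, so it lies in $B$. Hence, almost surely,

$$\int_0^1\chi_B(Z_s)\,ds\ \ge\ \frac{t}{\|X-Y\|}. \tag{III.5}$$

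*Step 3:* We have $\|X-Y\|\le\operatorname{diam}(K)$ and $a^{1-s}b^s\ge\min\{a,b\}$. By (III.5), Tonelli's theorem and (III.4),

$$\frac{t}{\operatorname{diam}(K)}\ \le\ \mathbb{E}\int_0^1\chi_B(Z_s)\,ds\ =\ \int_0^1\Pr(Z_s\in B)\,ds\ \le\ \frac{e^{\beta}\mu(B)}{\min\{a,b\}}.\qquad\square$$

We remark on why we keep the coupling, rather than only the Prékopa-Leindler inequality that it implies. For $0<s<t/\operatorname{diam}(K)$, the set $(1-s)K_1+sK$ avoids $K_2$. A direct application of that inequality, in the spirit of Bobkov [17], therefore gives $a+\mu(B)\ge e^{-\beta}a^{1-s}\mu(K)^s$. When $\beta>0$ and $t$ is small, subtracting $a$ leaves a negative bound. Inequality (III.4) estimates the mass of $B$ alone, so nothing has to be subtracted.

A more careful Step 3 replaces the minimum by the harmonic mean. In the next two results we keep the notation of the proof, assume that $a,b,t>0$, and write

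$$H\triangleq\frac{2\mu(K_1)\mu(K_2)}{\mu(K_1)+\mu(K_2)}\ \ge\ \min\{\mu(K_1),\mu(K_2)\}.$$

*Corollary 1:* In the setting of Theorem 1, with distance and diameter measured in an arbitrary norm,

$$\mu(B)\ \ge\ e^{-\beta}\,\frac{d(K_1,K_2)}{\operatorname{diam}(K)}\,H.$$

PROOF. Steps 1 and 2 hold for every norm. Together with the arithmetic-geometric mean inequality, they give

$$\mathbb{E}\left[\frac{t}{\|X-Y\|}\right]\ \le\ e^{\beta}\mu(B)\int_0^1\left(\frac{1-s}{a}+\frac{s}{b}\right)ds\ =\ \frac{e^{\beta}\mu(B)}{H}. \tag{III.6}$$

The left side is at least $t/\operatorname{diam}(K)$. □

For $\beta=0$, Theorem 1 is known to hold with an additional factor of 2 on the right [18], [8]. That factor is not part of the theorem of [1], and we do not recover it in general. Corollary 1 approaches it when one set is much lighter than the other.

Inequality (III.6) does not require $K$ to be bounded, so we can treat unbounded sets without truncation.

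*Proposition 1:* Let $K,K_1,K_2,B$ and $f$ be as in Theorem 1, except that $K$ may be unbounded. Suppose that $\sigma^2\triangleq\int_K\|x-x_0\|^2f(x)\,dx$ is finite for some point $x_0$. Then

$$\mu(B)\ \ge\ e^{-\beta}\,\frac{d(K_1,K_2)}{\sigma\sqrt2}\,H^{3/2}.$$

PROOF. The sets $K_1$ and $K_2$ are disjoint, so the triangle and Cauchy-Schwarz inequalities give

$$\mathbb{E}\|X-Y\|\ \le\ \int_K\|x-x_0\|\left(\frac{\chi_{K_1}}{a}+\frac{\chi_{K_2}}{b}\right)d\mu\ \le\ \sigma\sqrt{\frac1a+\frac1b}\ =\ \sigma\sqrt{\frac{2}{H}}.$$

By Jensen's inequality, the left side of (III.6) is at least $t/\mathbb{E}\|X-Y\|$. Combining the two bounds proves the claim. □

Taking $x_0$ to be the mean of $f$ improves [1, Proposition 1], which has $4\sigma\sqrt2$ in the denominator and the minimum in place of $H$.
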